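# The Price of Precision in Distributed Dense Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features allow a Dense Associative Memory to keep all of its patterns in one shared weight vector. The patterns then interfere, and known bounds on the resulting error decay like the inverse square root of the number of features. We ask how many features are needed to recall $K$ patterns in $\mathbb R^D$ to $J$ digits of precision when features at several temperatures may be combined. We assume that each temperature receives at least a constant multiple of $KD$ features. For descent on a single energy, the answer is $\Theta(KD\,J^3/\log^2J)$, so the error can decay faster than any power of the network size. The lower bound comes from spurious minima, where interference from many scales cancels the pull towards the stored pattern. If the energy may change between layers, $O(KDJ)$ features suffice.

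## 1 Introduction

An associative memory stores patterns as minima of an energy and recalls them by descending that energy from a corrupted query [1, 2]. A standard Dense Associative Memory for patterns $\xi^1,\dots,\xi^K\in\mathbb R^D$ uses

$$E(x)=-\frac1\beta\log\sum_{\mu=1}^K e^{-\beta\|x-\xi^\mu\|^2/2}.$$

Hoover, Chau, Strobelt, Ram and Krotov [4] call this the **memory representation** (MrDAM), since its $KD$ weights are the patterns themselves. Precision is free here: for separated patterns, the retrieval error decreases exponentially with the inverse temperature $\beta$ [3].

The same authors introduce a **distributed representation** (DrDAM). It keeps only the vector $T=\sum_\mu\varphi(\xi^\mu)$, where $\varphi$ consists of $Y$ random features, and it replaces the sum above by $\langle T,\varphi(x)\rangle$. Every pattern now exerts a small random force on every query. This *crosstalk* moves the fixed points, and the bound of [4] on the divergence between the two networks decays like $\sqrt{D/Y}$. At that rate, each additional decimal digit multiplies the size of the network by a hundred.

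Raising $\beta$ narrows the energy wells and pins their minima more accurately. It also weakens the pull on distant queries, which are then lost in the crosstalk. One can try to get both range and accuracy by combining temperatures. This leads to our question: *how many random features does a distributed memory need if energy descent must bring every query within distance $r$ of a pattern to within distance $\varepsilon$ of it?*

**Contributions:** Write $J\asymp\log(r/\varepsilon)$. Under the assumptions of §3, we prove the following.

- An explicit mixture of temperatures succeeds with $Y=O(KD\,J^3/\log^2J)$ features (Theorem 1).
- No choice of temperatures and gains improves on this by more than a constant factor (Theorem 2).
- A single temperature needs $Y=\Omega(KD\,(r/\varepsilon)^2/J)$, so the square-root rate is essentially unavoidable for the original DrDAM (Corollary 1).
- If successive layers may descend different energies, $Y=O(KDJ)$ suffices (Proposition 1). The cubic cost is therefore the cost of having one energy function.

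The vector $T$ also appears in compressive clustering. There, a sketch of size about $K^2D$ determines separated patterns through a joint non-convex fit [7], a readout quite different from recalling one pattern from its query. Belhadji and Gribonval [8] run gradient ascent on $\langle T,\varphi(x)\rangle$ and observe numerically that narrow kernels create spurious optima. Zhang et al. [6] study Hebbian random-feature memories with exact keys and find a squared error of order $K/Y$.

The idea of gaining exponential precision from geometrically spaced scales comes from nested neural codes for a single stimulus [9], and coarse-to-fine optimization is classical [10]. Proposition 1 adapts these ideas to superposed patterns. Multiscale random landscapes have been studied in statistical physics [11], and a cubed logarithm also arises in the random low-rank approximation of triangular matrices [12]. Our lower bound borrows two techniques: combining a second moment estimate with concentration [13], and transferring events from a planted model [14]. We know of no earlier result that determines the precision attainable by energy descent in a multi-temperature distributed memory.

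## 2 Technical background

The SinCos map [4, 5] with frequencies $\omega^1,\dots,\omega^Y\sim\mathcal N(0,I_D)$ is

$$x\mapsto Y^{-1/2}\big(\cos\langle\omega^\alpha,x\rangle,\ \sin\langle\omega^\alpha,x\rangle\big)_{\alpha\le Y}.$$

We count each cosine and sine pair as one feature.

A **design** is a finite list of *components*. Component $b$ has an inverse temperature $\beta_b>0$, a gain $w_b>0$, and its own SinCos map $\varphi_b$ with $Y_b$ independent frequencies. The design is fixed before the frequencies are drawn. Let $\varphi(x)$ be the concatenation of the vectors $\sqrt{w_b}\,\varphi_b(\sqrt{\beta_b}\,x)$, and let $T=\sum_\mu\varphi(\xi^\mu)$. A new memory is still stored by one vector addition. The overlap with a query is

$$F(x)=\langle T,\varphi(x)\rangle=\sum_b\frac{w_b}{Y_b}\sum_{\alpha\in b}f_\alpha(x),\qquad f_\alpha(x)=\sum_{\mu=1}^K\cos\big(\sqrt{\beta_b}\,\langle\omega^\alpha,x-\xi^\mu\rangle\big).$$

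We measure sizes relative to the memory matrix of MrDAM:

$$a_b=\frac{Y_b}{KD},\qquad Y=\sum_bY_b,\qquad A=\frac{Y}{KD}.$$

We use the energy $\hat E=-F$. The network **$(r,\varepsilon)$-retrieves** $\xi^\mu$ if every trajectory of $dx/dt=-\nabla\hat E$ that starts in the closed ball $B(\xi^\mu,r)$ eventually stays in $B(\xi^\mu,\varepsilon)$.

Both theorems also apply to the logarithmic energy $-\log F$. The lower bound uses only that $F$ does not decrease along a trajectory, and in the upper bound $F$ is positive on the relevant balls.

## 3 DrDAM with Many Temperatures

Throughout, $K\ge2$ and

$$J=\lfloor\log_8(r/\varepsilon)\rfloor-1\ge2,\qquad r_j=8^{-j}r,$$

so that $8\varepsilon\le r_J<64\varepsilon$. The letters $C,c$ denote positive absolute constants, which may change between occurrences.

Our design has $n=J+3$ components, indexed by $j=0,\dots,n-1$. With $m=\lceil4n/\log_2n\rceil$, set

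$$\beta_j=r_j^{-2},\qquad w_j=2^{-\lfloor j/m\rfloor}\,r_j,\qquad a_j=a=\lceil Cm^2\rceil.\tag{1}$$

**Theorem 1.** *Fix any memories with pairwise distances at least $\Delta$. Suppose that $D\ge C\log(KJ)$ and $r\le\Delta/\sqrt{C\log(KJ)}$. The design (1) has*

$$Y\le C\,KD\,\frac{J^3}{\log^2J},$$

*and with probability at least $1-e^{-D/2}$ it $(r,\varepsilon)$-retrieves all $K$ memories. On the same event, $O(J)$ normalized gradient steps of predetermined lengths take every query in $B(\xi^\mu,r)$ into $B(\xi^\mu,\varepsilon)$.*

For the converse, let $N=KAJ$ and let $C_0$ be a sufficiently large absolute constant. We assume:

- **(A1)** $\|\xi^\mu+\xi^\nu-2\xi^\kappa\|\ge\Delta$ unless $\mu=\nu=\kappa$, and $r\le\Delta/8$.
- **(A2)** $D\ge C_0\log N$, and $\beta_b\Delta^2\ge C_0\log N$ for every component.
- **(A3)** $Y_b\ge C_0KD$ for every component.

**Theorem 2.** *Consider any memories and any design satisfying (A1)–(A3). If*

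$$Y\le c\,KD\,\frac{J^3}{\log^2J},$$

*then each given memory is $(r,\varepsilon)$-retrieved with probability at most $C/D$.*

Assumption (A1) says that the memories are separated (take $\nu=\kappa$) and that none is near the midpoint of two others. For binary patterns, the second property follows from the first. For $K\le e^{cD}$ uniform random patterns in $[0,1/\sqrt D]^D$, both hold with high probability for a constant $\Delta$.

The temperature condition in (A2) says that each exact kernel tells the memories apart. It can be dropped if the design must work for all separated sets in $\mathbb R^D$, because the memories can then be spread out until it holds. Assumption (A3) is a condition on granularity; the design (1) exceeds it by a factor of order $J^2/\log^2J$. No other restriction is placed on the number of components, their temperatures or their gains.

Inverting the two theorems, the best error attainable in this regime with $A$ features per stored coordinate is

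$$\varepsilon=r\exp\Big(-\Theta\big(A^{1/3}\log^{2/3}A\big)\Big).$$

The following two results give the comparison with one temperature and with a layer-dependent energy.

**Corollary 1.** *Under (A1)–(A3), if a design with one component $(r,\varepsilon)$-retrieves a given memory with probability greater than $C/D$, then $\varepsilon\ge cr/\sqrt{A\log A}$.*

**Proposition 1.** *Under the hypotheses of Theorem 1, replace $a$ in (1) by a large constant, so that $Y=O(KDJ)$. With probability at least $1-e^{-D/2}$, a fixed schedule of $O(J)$ normalized gradient steps, each using one component, takes every query in every $B(\xi^\mu,r)$ into $B(\xi^\mu,\varepsilon)$.*

The proofs are in §B. Informally, the cube arises as follows. Suppose that each of $J$ components pulls with unit force at its own distance from the memory. Each also produces crosstalk of size $1/\sqrt a$ at every distance. At a typical point, these random forces add up to $\sqrt{J/a}$. However, each scale offers exponentially many positions, and at some points the forces of all scales line up to a total of $J/\sqrt a$. Such a point can stop the descent unless $a$ is at least of order $J^2$, which gives $A\asymp J^3$.

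Weakening the fine scales, as in (1), leaves only $J/\log J$ scales that matter at any one distance. They cannot be weakened much further, because the crosstalk of the coarse scales would then displace the fixed point.

## 4 Conclusion

The square-root error rate of DrDAM is a consequence of using one temperature. With many temperatures, the same storage rule and the same energy descent reach precision $\varepsilon$ at a cost polylogarithmic in $1/\varepsilon$. Keeping one landscape free of traps at all scales requires $\Theta(J^3/\log^2J)$ features per stored coordinate, while reading the scales in turn requires only $O(J)$. It remains open whether one energy can do better when a small fraction of queries is allowed to fail.

## A Limitations

(i) The lower bound concerns independent SinCos features under (A1)–(A3). It does not cover learned features or components with few features. (ii) It concerns continuous, unclamped descent from every query in a ball. (iii) The radius in Theorem 1 is smaller than the separation by a factor of order $\sqrt{\log(KJ)}$. (iv) We have not optimized constants or run experiments, and we make no claim about the best design at small $J$.

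## B Detailed Proofs and Discussions

### B.1 Notation and common estimates

The symbol $\lesssim$ hides absolute constants that do not depend on $C_0$, which is fixed last. For a set $I$ of components, let $F_I$ be their contribution to $F$, and let $Z_I=F_I-\mathbb EF_I$. Define

$$v_b=w_b\sqrt{\beta_b},\qquad G_I^2=\sum_{b\in I}\frac{v_b^2}{a_b},\qquad\sigma_j=\sum_bv_b\,\lambda(\sqrt{\beta_b}\,r_j),\qquad\lambda(t)=te^{-t^2/64}.$$

Here $G_I$ measures the crosstalk force of $I$, and $\sigma_j$ measures the pull of a memory at distance about $r_j$. We write $G$ for $G_I$ when $I$ contains all components. By Cauchy–Schwarz, $\sum_bv_b\le G\sqrt A$.

When discussing one memory, we label it $\xi^1$ and translate it to the origin. Let $\mathcal S_j=\{x:r_j/4\le\|x\|\le r_j\}$.

We use two published inequalities.

**Chaining** ([16, Theorem 3.5], specialized to Euclidean sets). Let $(X_z)$ be a continuous process on a subset of $B(0,2)\subset\mathbb R^d$. Suppose that for all $z,z'$ and $t>0$,

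$$\Pr\big(|X_z-X_{z'}|>\|z-z'\|(p_2\sqrt t+p_1t)\big)\le2e^{-t}.$$

Then for $t\ge1$ and any fixed $z_0$, we have $\sup_z|X_z-X_{z_0}|\lesssim p_2\sqrt{d+t}+p_1(d+t)$ with probability at least $1-e^{-t}$.

**Freedman's inequality** [17]. Suppose that a martingale has increments bounded by $R$ and conditional variances summing to at most $V$. Then its final value differs from its mean by at least $s$ with probability at most $2\exp(-s^2/(2V+2Rs/3))$.

**Lemma 1.** *Assume (A1) and (A2). For a feature $f$ at inverse temperature $\beta$ and $x,y\in B(0,r)$,*

$$\mathbb Ef(x)=e^{-\beta\|x\|^2/2}+R_1,\qquad\mathbb Ef(x)f(y)=\tfrac K2e^{-\beta\|x-y\|^2/2}+\tfrac12e^{-\beta\|x+y\|^2/2}+R_2.$$

*As functions of $x$, both remainders satisfy*

$$|R|\le N^{-2},\qquad\|\nabla R\|\le\sqrt\beta\,N^{-2},\qquad\|\nabla^2R\|\le\sqrt\beta\,N^{-2}/\Delta.$$

*The formula for $\mathbb Ef$ needs only pairwise separation of the memories. Moreover, for $j\ge0$,*

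$$\|\nabla\mathbb EF\|+r_j\|\nabla^2\mathbb EF\|\lesssim\sigma_j+G/N\quad\text{on }\mathcal S_j.\tag{2}$$

*Proof.* We have $\mathbb Ef(x)=\sum_\mu e^{-\beta\|x-\xi^\mu\|^2/2}$ and

$$\mathbb Ef(x)f(y)=\tfrac12\sum_{\mu,\nu}\Big(e^{-\beta\|x-y-\xi^\mu+\xi^\nu\|^2/2}+e^{-\beta\|x+y-\xi^\mu-\xi^\nu\|^2/2}\Big).$$

By (A1), each term placed in a remainder has the form $e^{-t^2/2}$ with $t\ge\sqrt\beta\,\Delta/2\ge\frac12\sqrt{C_0\log N}$. Its derivative of order $p\le2$ has norm at most $\beta^{p/2}(1+t^2)e^{-t^2/2}$, and $\sqrt\beta\le2t/\Delta$. There are at most $2N^2$ terms, which gives the remainder bounds.

On $\mathcal S_j$, the main term of component $b$ contributes $\lesssim v_bt(1+t^2)e^{-t^2/32}\lesssim v_b\lambda(t)$ to (2), where now $t=\sqrt{\beta_b}\,r_j$. The remainders contribute at most $2N^{-2}\sum_bv_b\le2G/N$. ∎

**Lemma 2.** *Assume pairwise separation $\Delta$, (A2), and $a_b\ge1$. Let the frequencies be independent, each with density at most $2$ relative to $\mathcal N(0,I_D)$, and center $Z_I$ under this law. Suppose that $\ell_-\le\beta_b^{-1/2}\le\ell_+$ for $b\in I$. Fix $x$, $\rho>0$ and $H\ge1$, and put*

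$$\Gamma=G_I\sqrt H+H\max_{b\in I}\frac{v_b}{a_b}\ \le\ 2HG_I.$$

*Each of the following holds with probability at least $1-e^{-HD}$.*

*(a) $|Z_I(x)|\lesssim\Gamma\ell_+$, $\ \|\nabla Z_I(x)\|\lesssim\Gamma$, and $\ \sup_{\|h\|\le\rho}\|\nabla Z_I(x+h)-\nabla Z_I(x)\|\lesssim\Gamma\rho/\ell_-$.*

*(b) Provided $H\ge\log(3\rho/\ell_-)$, the first two bounds hold throughout $B(x,\rho)$.*

*Proof.* Write a feature as $f(x)=S\cos(\sqrt\beta\langle\omega,x\rangle-\vartheta)$, where $S=|\sum_\mu e^{i\sqrt\beta\langle\omega,\xi^\mu\rangle}|\le K$. For a unit vector $u$, multiplying the Gaussian density by $e^{\langle\omega,u\rangle^2/4}$ gives $\sqrt2$ times the density of $\mathcal N(0,I+uu^\top)$. Hence, under the Gaussian law,

$$\mathbb E\,S^2e^{\langle\omega,u\rangle^2/4}\le\sqrt2\sum_{\mu,\nu}e^{-\beta\|\xi^\mu-\xi^\nu\|^2/2}\le2K.\tag{3}$$

Consider variables $W_\alpha=W_\alpha(\omega^\alpha)$ with $|W_\alpha|\le S_\alpha(1+\sum_{k\le4}\langle\omega^\alpha,u_k\rangle^2)$ for fixed unit vectors $u_k$. By (3) and $S^p\le K^{p-2}S^2$, we have $\mathbb E|W_\alpha|^p\le C^pp!\,K^{p-1}$ for $p\ge2$ under any permitted law. Recall that $Y_b=a_bKD$. For coefficients $c_b\ge0$, Bernstein's inequality gives, with probability at least $1-2e^{-t}$,

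$$\Big|\sum_{b\in I}\frac{c_b}{Y_b}\sum_{\alpha\in b}(W_\alpha-\mathbb EW_\alpha)\Big|\lesssim\Big(\frac tD\sum_{b\in I}\frac{c_b^2}{a_b}\Big)^{1/2}+\frac tD\max_{b\in I}\frac{c_b}{a_b}.\tag{4}$$

The value $Z_I(x)$ has this form with $c_b=w_b\le v_b\ell_+$. The increments of $u\mapsto\langle u,\nabla Z_I(x)\rangle$ have it with $c_b=v_b\|u-u'\|$.

For the third bound, index $\langle u,\nabla Z_I(x+h)-\nabla Z_I(x)\rangle$ by $z=(u,h/\rho)$ in a product of two unit balls. The increment of one feature is at most

$$\beta S\big(|\langle\omega,u-u'\rangle\langle\omega,h\rangle|+|\langle\omega,u'\rangle\langle\omega,h-h'\rangle|\big),$$

so (4) applies with $c_b\le v_b\|z-z'\|\rho/\ell_-$. Taking $t=HD+2$ in (4) and in the chaining inequality proves (a).

For (b), cover $B(x,\rho)$ by at most $e^{HD}$ balls of radius $\ell_-$, and apply (a) to each with $2H$ in place of $H$. ∎

### B.2 Details for Theorem 1 and Proposition 1

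*Proof of Theorem 1.* The design has $A=na\lesssim J^3/\log^2J$, so the hypotheses imply (A2) and $r\le\Delta/8$. We have $v_j=2^{-\lfloor j/m\rfloor}\ge n^{-1/4}$ and $m\ge\sqrt n$. Therefore

$$v_j\sqrt m\ge1.\tag{5}$$

Let $I_k=\{j:\lfloor j/m\rfloor=k\}$, so that $G_{I_k}\le2^{-k}\sqrt{m/a}$. For each memory and each pair $k,k'$, apply Lemma 2(b) to $I_{k'}$ on the ball of radius $r_{km}$ about that memory, with $\ell_-=r_{(k'+1)m}$. Take $H=4(k'-k+1)m$ if $k'\ge k$, and $H=2$ otherwise.

Suppose that $r_{j+1}\le\|x\|\le r_j$ with $j\in I_k$. Summing over $k'$ and using (5) gives

$$\|\nabla F(x)-\nabla\mathbb EF(x)\|\lesssim\sum_{k'<k}2^{-k'}\sqrt{\frac ma}+\sum_{k'\ge k}2^{-k'}(k'-k+1)\frac m{\sqrt a}\lesssim v_j\frac m{\sqrt a}.$$

The choice of $a$ makes this at most $v_j/40$. The remainders in Lemma 1 contribute at most $n/N^2\le v_j/40$ to $\nabla\mathbb EF$.

The main terms of $\nabla\mathbb EF(x)$ all point towards the memory. Their total length is $\sum_lv_l\psi(\|x\|/r_l)$, where $\psi(t)=te^{-t^2/2}$. The term $l=j$ is at least $v_j/10$. The sum is $\lesssim v_j$, because $v_l\le2^{|l-j|}v_j$ and $\psi(t)\le\min(t,1/t)$. Thus

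$$\langle\nabla F(x),-x/\|x\|\rangle\ge v_j/20,\qquad\|\nabla F(x)\|\lesssim v_j.\tag{6}$$

The distance to the memory therefore decreases at a rate bounded away from zero whenever it lies in $[r_n,r]$. Since $r_n<\varepsilon/8$, the memory is retrieved.

For positivity, apply Lemma 2(b) to each single component $j$ on $B(0,r)$, with $H=4(j+1)$. This gives $|F-\mathbb EF|\lesssim\sum_j(j+1)r_j/\sqrt a\lesssim r/\sqrt a$, whereas $\mathbb EF\ge re^{-1/2}$ on that ball. We have used at most $K(n^2+n)$ events, each failing with probability at most $e^{-D}$. This gives the stated probability.

For the discrete dynamics we use geometric step lengths, as in [15]. By (6), the cosine of the angle between $\nabla F(x)$ and $-x$ is at least an absolute constant $\kappa\le1/2$. Put $R_t=r(1-\kappa^2/4)^{t/2}$. At step $t$, move a distance $\kappa R_t/2$ along $\nabla F$, staying in place if the gradient vanishes.

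Suppose that $\|x_t\|\le R_t$ and $R_t\ge\varepsilon$. If $\|x_t\|\ge R_t/2$, then

$$\|x_{t+1}\|^2\le R_t^2-\kappa^2R_t^2/2+\kappa^2R_t^2/4=R_{t+1}^2.$$

Otherwise $\|x_{t+1}\|\le3R_t/4\le R_{t+1}$. By induction, $O(J)$ steps suffice. ∎

*Proof of Proposition 1.* Use the same schedule, but follow only component $j$ while $r_{j+1}<R_t\le r_j$. By Lemma 2(b) with $H=2$, its gradient fluctuation on $B(0,r_j)$ is $\lesssim v_j/\sqrt a$. Its remainder contributes at most $v_j/N^2$. For $r_j/16\le\|x\|\le r_j$, its main term points inwards with length between $v_j/17$ and $v_j$. For a large constant $a$, the angle condition therefore holds with an absolute $\kappa$ wherever the induction uses it. A union bound over the $Kn$ events finishes the proof. ∎

### B.3 Details for Theorem 2 and Corollary 1

Assume (A1)–(A3). For $l\in\mathbb Z$, *band* $l$ consists of the components with $r_{l+1}<\beta_b^{-1/2}\le r_l$. For this set we write $Z_l$ and $g_l$ in place of $Z_I$ and $G_I$. The subscript $\le j$ refers to the union of the bands $l\le j$. At most $N$ bands are nonempty.

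We establish two ways in which retrieval can fail. In the first, crosstalk from the coarse bands displaces the energy well.

**Lemma 3.** *Let $0\le j\le J$ and $\tau_j=\sum_{l>j}4^{j-l}g_l$. If $G_{\le j}\ge C(\sigma_j+\tau_j+G/N)$, then $\xi^1$ is retrieved with probability at most $C/D$.*

*Proof.* Write $X=\nabla Z_{\le j}(0)=\sum_\alpha X_\alpha$, a sum of independent centered vectors. For one feature,

$$\mathbb E\|\nabla f(0)\|^2=\frac\beta2\sum_{\mu,\nu\ne1}\big[\chi(\xi^\mu-\xi^\nu)-\chi(\xi^\mu+\xi^\nu)\big],\qquad\chi(z)=(D-\beta\|z\|^2)e^{-\beta\|z\|^2/2}.$$

The terms $\chi(0)$ contribute $\beta(K-1)D/2$. All other arguments have norm at least $\Delta$, so by (A2) they contribute at most $\beta D/N^2$ in absolute value. Also $\|\mathbb E\nabla f(0)\|\le\sqrt\beta/N^2$. It follows that $\mathbb E\|X\|^2\ge G_{\le j}^2/5$.

By (3), $\|\operatorname{Cov}X\|_{\rm op}\lesssim G_{\le j}^2/D$ and $\mathbb ES^4\|\omega\|^4\lesssim K^3D^2$. Consequently,

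$$\operatorname{Var}\|X\|^2\le\sum_\alpha\mathbb E\|X_\alpha\|^4+2\|\operatorname{Cov}X\|_{\rm F}^2\lesssim G_{\le j}^4/D.$$

Chebyshev's inequality gives $\|X\|\ge G_{\le j}/3$ with probability $1-O(1/D)$.

Now apply Lemma 2 to each band on $B(0,r_j)$. Use part (a) with $H=1$ for $l\le j$, and part (b) with $H=4(l-j+1)$ for $l>j$. Except with probability $Ne^{-D}$, throughout this ball,

$$\|\nabla Z_{\le j}-X\|\lesssim\sum_{l\le j}8^{l-j}g_l\lesssim\sigma_j,\qquad\sum_{l>j}|Z_l|\lesssim\sum_{l>j}(l-j)g_lr_l\lesssim\tau_jr_j.$$

The first estimate uses $g_l\le\sum_{b\in\text{band }l}v_b$ and $\lambda(t)\ge t/e$ for $t\le8$. By (2), $\mathbb EF$ varies by $\lesssim r_j(\sigma_j+G/N)$ over $\mathcal S_j$.

Take the query $x=r_jX/\|X\|$. For every $y$ of norm $r_j/2$,

$$F(x)-F(y)\ge r_j\big(\|X\|/2-O(\sigma_j+\tau_j+G/N)\big)>0.$$

The trajectory from $x$ cannot cross this sphere, whose radius exceeds $\varepsilon$. ∎

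The second failure is a spurious well. To construct it, we show that among sufficiently many separated points there is one near which the crosstalk of a band imitates a weak stored memory.

Fix $j\in\{0,\dots,J\}$ and a point $x_0$ of norm $r_j/2$. Then $U=B(x_0,r_j/4)$ lies in $\mathcal S_j$. For a nonempty band $l$ and $M\ge1$, put $\theta_b=Mv_b/(a_bg_l)$. Summing over that band,

$$\sum_bv_b\theta_b=Mg_l,\qquad\sum_ba_b\theta_b^2=M^2.\tag{7}$$

**Lemma 4.** *For every $M\ge1$ there are $q,c_M>0$ such that the following holds when $C_0$ is large enough in terms of $M$. Let $l\ge j+q$ and $\rho\le r_l$. Let $\mathcal C\subset B(x_0,r_j/8)$ be a fixed set of at least $e^{2M^2D}$ points at mutual distances at least $qr_l$. For each $x\in\mathcal C$, fix $s_x\in[0,1]$ and a vector $z_x$ with $\|z_x\|\le1$, and define*

$$\Psi_x(y)=\frac{s_x}2\sum_{b\in\text{band }l}w_b\theta_b\,e^{-\beta_b\|y-y_b(x)\|^2/2},\qquad y_b(x)=x-z_x/\sqrt{\beta_b}.$$

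*With probability at least $1-e^{-c_MD}$, there is $x\in\mathcal C$ for which $R=Z_l-\Psi_x$ satisfies*

$$\|\nabla R(x)\|\le Cg_l,\qquad\sup_{\|h\|\le\rho}\|\nabla R(x+h)-\nabla R(x)\|\le Cg_l\rho/r_l.\tag{8}$$

*The constant $C$ does not depend on $M$.*

*Proof.* Set $\eta=1/(2000M^4)$. All points used below lie in $U$. For $y,y'\in U$ and $\beta$ in band $l$, each of $\sqrt\beta\|y\|$, $\sqrt\beta\|y'\|$ and $\sqrt\beta\|y+y'\|$ is at least $8^q/4$. For large $q$ and $C_0$, Lemma 1 therefore gives

$$K^{-1}\operatorname{Cov}(f(y),f(y'))=\tfrac12e^{-\beta\|y-y'\|^2/2}+\mathrm{err},\tag{9}$$

where the derivative of $\mathrm{err}$ of order $p\in\{0,1,2\}$ in $y$ has norm at most $\eta\beta^{p/2}$.

*Planted laws.* For $x\in\mathcal C$ and a feature $\alpha$ of a component $b$ in the band, define

$$t_\alpha^x=\frac{s_x\theta_b}K\big(f_\alpha(y_b(x))-\mathbb Ef_\alpha(y_b(x))\big),\qquad\mathcal L_x=\prod_\alpha(1+t_\alpha^x).$$

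By (7) and (A3), $|t_\alpha^x|\le2\theta_b\le2M/\sqrt{C_0}\le1/2$. By (3), $\mathbb E(t_\alpha^x)^2\le2\theta_b^2/K$. Thus $\mathcal L_x$ is the density of a product law $\mathbb P_x$ to which Lemma 2 applies.

The mean of $Z_l(y)$ under $\mathbb P_x$ is

$$s_x\sum_bw_b\theta_b\,K^{-1}\operatorname{Cov}\big(f(y),f(y_b(x))\big).$$

By (7) and (9), this differs from $\Psi_x$ by a function with gradient at most $\eta Mg_l$ and Hessian at most $8\eta Mg_l/r_l$ on $U$. Since $\eta M\le1$, Lemma 2(a) with $H=1$ shows that (8) holds at $x$ with $\mathbb P_x$-probability at least $1-e^{-D}$.

*Second moment.* Let $\mathcal L$ be the average of $\mathcal L_x$ over $\mathcal C$. Independence gives $\mathbb E\mathcal L_x\mathcal L_{x'}\le\exp(\sum_\alpha\mathbb Et_\alpha^xt_\alpha^{x'})$. For $x=x'$, this is at most $e^{2M^2D}$.

For $x\ne x'$, we have $\sqrt{\beta_b}\|y_b(x)-y_b(x')\|\ge q-2$. For large $q$, (7) and (9) then give the bound $e^{2\eta M^2D}$. Hence $\mathbb E\mathcal L^2\le2e^{2\eta M^2D}$, and the Paley–Zygmund inequality yields

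$$\Pr(\mathcal L\ge1/2)\ge\tfrac18e^{-D/(1000M^2)}.\tag{10}$$

*Concentration.* Let $\mathcal L^{(\alpha)}$ be the same average with factor $\alpha$ omitted. Then

$$\delta_\alpha:=\log\mathcal L-\log\mathcal L^{(\alpha)}=\log\Big(1+\sum_xp_xt_\alpha^x\Big),$$

where the probability vector $p$ does not depend on $\omega^\alpha$. So $|\delta_\alpha|\le1$, and its second moment given all other frequencies is at most $8\theta_b^2/K$.

Reveal the frequencies one at a time. The Doob martingale increment of $\log\mathcal L$ at step $\alpha$ equals that of $\delta_\alpha$. The increments are therefore bounded by $2$, and their conditional variances sum to at most $8M^2D$. By Freedman's inequality,

$$\Pr\big(|\log\mathcal L-\mathbb E\log\mathcal L|\ge D/5\big)\le2e^{-D/(500M^2)}.$$

For large $C_0$, this is smaller than the bound in (10), which forces $\mathbb E\log\mathcal L\ge-D/5-\log2$. Hence $\Pr(\mathcal L<e^{-D/2})\le2e^{-D/(500M^2)}$.

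*Transfer.* Let $\mathcal B$ be the event that (8) fails at every $x\in\mathcal C$. Then $\mathbb E\mathcal L\mathbf 1_{\mathcal B}$ is the average of $\mathbb P_x(\mathcal B)$, and so is at most $e^{-D}$. Therefore

$$\Pr(\mathcal B)\le\Pr(\mathcal L<e^{-D/2})+e^{D/2}\,\mathbb E\mathcal L\mathbf 1_{\mathcal B}\le2e^{-D/(500M^2)}+e^{-D/2}.\qquad∎$$

Call a nonempty band $p$ a *peak* if $g_l\le2^{|l-p|}g_p$ for all $l$. The next lemma shows that the crosstalk of comparable peaks adds linearly at some point.

**Lemma 5.** *There is an absolute constant $L\ge1$ with the following property. Let $0\le j\le J$. Suppose that there are $t\ge1$ peaks $p$, all satisfying $p\ge j+Lt$ and $g\le g_p\le2g$, and that*

$$20\,tg\ge\sigma_j+G.$$

*Then, with probability at least $1-e^{-cD}$, there is a ball in $\mathcal S_j$ such that $F$ is larger at its center than anywhere on its boundary. In particular, $\hat E$ has a spurious local minimum and $\xi^1$ is not retrieved.*

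*Proof.* Call these $t$ bands *active*. Let $i$ be the largest active index and put $\rho=r_i$. We will use Lemma 4 with two absolute constants $M_1\le M_2$; let $q$ work for both.

Start with a maximal $qr\,8^{-j-Lt}$-separated subset of $B(x_0,r_j/8)$. By a volume comparison, it contains at least $(8^{Lt-1}/q)^D$ *candidates*. We reveal the bands in stages and discard candidates at each stage.

*Stage 1: the inactive bands.* Let $I$ be the union of the inactive bands $l<i$. Keep a candidate $x$ if all of the following hold:

- $\|\nabla Z_I(x)\|\lesssim G$.
- Each inactive band $l<i$ satisfies $\|\nabla Z_l-\nabla Z_l(x)\|\lesssim g_l\rho/r_l$ on $B(x,\rho)$.
- Each band $l>i$ satisfies $|Z_l|\lesssim(l-i)g_lr_l$ on $B(x,\rho)$.

By Lemma 2, a given candidate is discarded with probability at most $(N+1)e^{-D}$. By Markov's inequality, at least half are kept, except with probability $2(N+1)e^{-D}$.

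Attach to each survivor the force $V_x=\nabla\mathbb EF(x)+\nabla Z_I(x)$. By (2) and the hypothesis, $\|V_x\|\le C_1tg$. We take the absolute constant $C_1$ to be at least $1$ and at least twice the constant in (8).

*Stage 2: cancelling the force.* Reveal the active bands $l<i$ one at a time. Split the survivors into batches of size $\lceil e^{2M_2^2D}\rceil$, discarding any remainder. Conditionally on the bands already revealed, apply Lemma 4 to each batch with $M_1=8C_1$ and $z_x=V_x/\|V_x\|$ (any unit vector if $V_x=0$). By (7),

$$\nabla\Psi_x(x)=-\tfrac12e^{-1/2}s_xM_1g_l\,z_x.$$

Choose $s_x\in[0,1]$ to cancel as much of $V_x$ as possible. From each successful batch keep one point satisfying (8), and replace its $V_x$ by $V_x+\nabla Z_l(x)$. The new norm is at most

$$\max(0,\|V_x\|-2C_1g)+C_1g.$$

After these $t-1$ steps, every survivor has

$$V_x=\nabla\mathbb EF(x)+\sum_{l<i}\nabla Z_l(x),\qquad\|V_x\|\le C_1g.$$

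The Hessian of each $\Psi_x$ used here is at most $4M_1g_l/r_l$. Together with (8), this shows that the second condition of Stage 1 also holds for the active bands $l<i$, with a larger absolute constant.

*Stage 3: creating the well.* Apply Lemma 4 to band $i$ and one remaining batch, with $M=M_2$, $s_x=1$ and $z_x=0$. Let $x$ be the resulting point and let $\|h\|=\rho$. In this band, $\beta_b\rho^2\ge1$ and $w_b\ge v_b\rho/8$. So (7) gives

$$\Psi_x(x)-\Psi_x(x+h)\ge\tfrac1{16}(1-e^{-1/2})M_2g\rho\ge M_2g\rho/50.$$

The change in $F-\Psi_x$ between $x$ and $x+h$ is at most an absolute constant times

$$\rho\Big(\|V_x\|+\frac\rho{r_j}(\sigma_j+G)+\sum_{l<i}8^{l-i}g_l+g_i+\sum_{l>i}(l-i)8^{i-l}g_l\Big).$$

In order, these terms bound the linear part, the curvature of $\mathbb EF$, the curvature of the coarser bands, the remainder in band $i$, and the finer bands. The second term is at most $20tg\,8^{-Lt}\lesssim g$. Both sums are $\lesssim g$ because $i$ is a peak.

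The total change is thus at most $C_2g\rho$, with $C_2$ independent of $M_2$ and $L$. Taking $M_2=\max(M_1,100C_2)$ gives $F(x)>F(x+h)$ whenever $\|h\|=\rho$. The trajectory from $x$ stays in $B(x,\rho)\subset\mathcal S_j$, at distance at least $2\varepsilon$ from the memory.

*Counting the survivors.* At each step of Stage 2, Markov's inequality shows that at least half of the batches succeed, except with probability $2e^{-cD}$. The number of candidates then shrinks by a factor of at most $e^{3M_2^2D}$. Choose $L\ge q$ so that $8^{Lt-1}/q\ge e^{3M_2^2(t+1)}$ for all $t\ge1$. A full batch then remains for Stage 3. Since $t\le N$, the total failure probability is $O(Ne^{-cD})$, which has the required form by (A2). ∎

*Proof of Theorem 2.* Suppose that $\xi^1$ is retrieved with probability greater than $C/D$. The hypotheses of Lemmas 3 and 5 are deterministic, so they must all fail. Thus, for every $0\le j\le J$,

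$$G_{\le j}\lesssim\sigma_j+\tau_j+G/N,\tag{11}$$

$$20\,tg<\sigma_j+G\quad\text{whenever there are }t\text{ peaks }p\ge j+Lt\text{ with }g_p\in[g,2g].\tag{12}$$

We deduce that $A\gtrsim J^3/\log^2J$. We may assume that $J$ is large and $A\le J^3$.

For $j\in\mathbb Z$, let $\gamma_j=\max_l2^{-|l-j|}g_l$, attained at $l=p(j)$. By the triangle inequality, $p(j)$ is a peak. Also $g_j\le\gamma_j\le G$ and $\tau_j\le\gamma_j$.

*Step 1: $G\lesssim\sigma_j+\gamma_j$ for every $0\le j\le J$.* Choose a constant $L_0$ with $L_0+n\ge(L+1)\lceil n^{2/3}\rceil$ for all integers $n\ge1$. Let $n_k$ count the peaks $p\ge j+L_0$ with $g_p\in[2^k,2^{k+1})$.

If $n_k\ge1$, the last $t=\lceil n_k^{2/3}\rceil$ of these peaks have indices at least $j+L_0+n_k-t\ge j+Lt$. By (12),

$$n_k^{2/3}2^k\le\Sigma:=(\sigma_j+G)/20.$$

Hence $2^k\le\Sigma$ and $n_k4^k\le\Sigma^{3/2}2^{k/2}$. Summing over $k$, the peaks $p\ge j+L_0$ satisfy $\sum_pg_p^2\le14\Sigma^2$.

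Every band satisfies $g_l\le2^{-|l-p(l)|}g_{p(l)}$. The bands with $p(l)\ge j+L_0$ therefore contribute at most $\frac53\cdot14\Sigma^2\le25\Sigma^2$ to $G^2$. Any other band $l>j$ has

$$g_l\le2^{|p(l)-j|-|l-p(l)|}\gamma_j\le4^{L_0}2^{j-l}\gamma_j.$$

Combining these bounds,

$$G\le G_{\le j}+4^{L_0}\gamma_j+(\sigma_j+G)/4.$$

Since $N\ge C_0$ is large, (11) completes the step.

*Step 2: many scales have comparable crosstalk.* Let $A_l$ be the sum of $a_b$ over band $l$. In that band, $\sum_bv_b\le g_l\sqrt{A_l}$ and $\lambda(\sqrt{\beta_b}\,r_j)\lesssim4^{-|l-j|}$. Hence

$$\sigma_j\lesssim\gamma_ju_j,\qquad u_j=\sum_l2^{-|l-j|}\sqrt{A_l}.$$

Young's inequality gives $\sum_ju_j^2\le9A$. So at least half of the indices $j\in\{1,\dots,J\}$ have $u_j\le u:=1+\sqrt{18A/J}\le6J$. For these indices, Step 1 gives

$$\gamma_j\le G\le\sigma_j+G\lesssim u\gamma_j.\tag{13}$$

Their values $\gamma_j$ therefore occupy $O(\log J)$ dyadic intervals. One interval $[\gamma,2\gamma)$ contains $\gamma_j$ for a set $\Lambda$ of $m\gtrsim J/\log J$ such indices. Let $j_*=\min\Lambda$.

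*Step 3: these scales supply many peaks.* For $j\in\Lambda$, we have $2^{-|p(j)-j|}g_{p(j)}\in[\gamma,2\gamma)$. Thus $p(j)$ determines $|p(j)-j|$, and the map $p$ is at most two-to-one on $\Lambda$. By (13), $|p(j)-j|=O(\log J)$.

We obtain at least $m/2$ distinct peaks with $g_p\ge\gamma$ and $p\ge j_*-O(\log J)$. For large $J$, at least $m/4$ of them have $p\ge j_*+m/8$. For some integer $k\ge0$, the number $n'$ of these with $g_p\in[2^k\gamma,2^{k+1}\gamma)$ is at least $2^{-k}m/8$.

Take $t=\min(n',\lfloor m/(8L)\rfloor)$ of these peaks. Their indices are at least $j_*+Lt$, and $t2^k\gtrsim m$. Applying (12) and (13) at $j_*$ gives

$$m\gamma\lesssim t2^k\gamma\lesssim\sigma_{j_*}+G\lesssim u\gamma.$$

Therefore $1+\sqrt{18A/J}\gtrsim J/\log J$, and so $A\gtrsim J^3/\log^2J$. ∎

*Proof of Corollary 1.* Inequalities (11) and (12) hold as before. Let the single component lie in band $l$. This band is a peak, and $g_l=G=v/\sqrt A$.

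If $l\le J$, then (11) at $j=J$ gives $G\lesssim\sigma_J\le v\sqrt\beta\,r_J$. Hence $\varepsilon\sqrt\beta\gtrsim A^{-1/2}$. If $l>J$, the same bound follows from the definition of a band.

If $l\ge L$, then (12) with $j=0$, $t=1$ and $g=G$ gives $A^{-1/2}\le\lambda(r\sqrt\beta)$. Hence $r\sqrt\beta\lesssim\sqrt{\log A}$. If $l<L$, this again follows from the definition of a band.

Dividing the two bounds gives $\varepsilon/r\gtrsim1/\sqrt{A\log A}$. ∎
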